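# The inconsistency regime without a model: Every missing data law is close to an index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study missing data problems in which the dimension $p$ is proportional to the sample size $n$, so that neither the propensity nor the outcome regression can be learned. Exact asymptotic analyses of this problem assume that both functions depend on a fixed number of linear indices. We show how to drop this assumption. Suppose that the covariates are strongly log-concave and that a label with $N$ values depends on them arbitrarily. For any $k\le\sqrt n$, a perturbation of the design matrix with operator norm of order $\sqrt{n\log N/k}$ turns the data into an exact sample from a $k$-index model. The bound does not involve $p$, and it is optimal in both $k$ and $N$. We draw three conclusions for procedures that are continuous in operator norm, such as penalized $M$-estimators, their debiased versions and first-order methods. First, their behavior is determined by the joint laws of the label and one-dimensional projections of the covariates. Second, for Gaussian covariates, we give the exact asymptotics of these examples under every missingness mechanism and every outcome law with bounded fourth moment. Third, the error in estimating the population mean equals the error in an index model plus a bias, which is bounded by a product of two approximation errors.

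## 1 Introduction

We observe $n$ independent copies of $(x,a,y)$. Here $x\in\mathbb R^p$ is a vector of covariates, $a\in\{0,1\}$ records whether an outcome $y^\star$ was measured, and $y=ay^\star$. The outcome is missing at random (MAR) if $a$ and $y^\star$ are independent given $x$. The target is $\mu=\mathbb E y^\star$, and the two nuisance functions are
$$\pi(x)=\mathbb P(a=1\mid x),\qquad m(x)=\mathbb E[y\mid x,a=1].$$
Under MAR and $\pi>0$, the target is the function $\mu(P)=\mathbb E\,m(x)$ of the observed-data law $P$.

Celentano and Wainwright [CW23] distinguish two kinds of guarantee for this problem. *Model-agnostic* guarantees allow arbitrary $\pi$ and $m$, but need a consistent estimate of at least one of them. The error is then governed by the product of the two estimation errors [CCD+18, BKW23]. *Model-aware* guarantees exploit a specification.

### 1.1 The inconsistency regime without a model

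When $p\asymp n$, consistent nuisance estimates are generally unavailable, and the theory has been model-aware. The paper [CW23] takes Gaussian covariates, a linear $m$ and a generalized linear $\pi$. It derives the joint limit law of the penalized nuisance fits, and uses this law to construct a consistent estimator of $\mu$. Misspecification is examined there by simulation. This leaves a basic question: what do such procedures do when $\pi$ and $m$ are arbitrary?

The obstacle is shared by all arguments based on Gaussian comparison or Gaussian conditioning. They first fix the few projections of $x$ that generate the labels, so that the rest of the design matrix is independent of the labels. General nuisance functions offer no such projections, even approximately. For example,
$$\pi(x)=\operatorname{logit}^{-1}\Big(x_1+p^{-1/2}\sum_{j\ge2}(-1)^jx_j^2\Big)$$
stays at positive $L^2$ distance from all functions of a bounded number of projections.

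We perturb the data instead of approximating the functions. Theorem 1 shows that an arbitrary data set can be changed by $\epsilon\sqrt n$ in operator norm so that a discrete label depends on only $O(\epsilon^{-2})$ indices. Index models therefore already display every behavior of a procedure that is continuous in this norm. From this we obtain:

- a necessary and sufficient condition for two laws to look the same to all such procedures (Theorem 2);
- exact asymptotics with no model for $\pi$ or $m$ (Theorem 3);
- a counterpart of the product rule in which approximation errors replace estimation errors, together with a converse (Theorem 4).

### 1.2 Related literature

Mean and treatment effect estimation with $p\asymp n$ has been studied under generalized linear specifications in [Yad22, JMSS25, CW23, CLM24]. The underlying exact asymptotics come from Gaussian comparison [TOH15] and Gaussian conditioning [BM11, Bol14, BMN20, CMW20], and extend to a fixed number of indices; see, for instance, [TDD+24].

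Universality theorems [HL23, MS22] replace non-Gaussian features by Gaussian ones when their one-dimensional projections are nearly normal. They concern the training and test errors of empirical risk minimization, with labels generated from finitely many indices. Theorem 2 has a hypothesis of the same type. It varies the label mechanism, and its conclusion is a coupling of the entire data sets.

The work closest to Section 4 is that of Yaakoubi et al. [YLTL26] and Zhang et al. [ZLTL26]. They describe convex empirical risk minimizers for non-Gaussian data through the law of a single observation. We claim no novelty for the form of the equations for one convex fit. Theorem 3 covers joint laws, multi-stage procedures and non-convex iterations, and Theorem 1 is not tied to an algorithm.

Low-dimensional approximations of a population problem appear in [ZCL+22, DKK+24]. To our knowledge, a dimension-free reduction of the sample in operator norm is new. Its proof combines three known ideas:

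- choosing a subspace by an information increment, as in regularity and pinning lemmas [FK99, Tao06, Mon08];
- transport inequalities for the Knothe map [Kno57, Mau91, Tal96, BKM05];
- the minimax formula for subspace robust Wasserstein distances [PC19].

### 1.3 Outline of paper

Section 2 defines the procedures and their limit model. Section 3 states the main results, and Section 4 makes them explicit for penalized fits and debiasing. Section 5 proves the main results, and Section 6 discusses limitations. The appendix contains the proofs for Section 4.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ norms, and $x_V$ for the projection of $x$ onto a subspace $V$. Mutual information is denoted by $\mathcal I$. A data set is $\mathcal D=(X,\mathbf a,\mathbf y)$, with $X\in\mathbb R^{n\times p}$. We give $\mathbb R^n$ the inner product $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu_i'$, so the adjoint of $X$ is $X^*=X^\top/n$. A density $e^{-U}$ is *strongly log-concave* if $U-|\cdot|^2/2$ is finite and convex. Laws, subspaces and maps may depend on $n$. The positive constants $c,C$ do not, and they may change from line to line.

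## 2 Index laws and stable procedures

### 2.1 Index laws

Let $P$ be the joint law of $x$ and a label. For a subspace $V$, define $P^V$ as follows: draw $x$ from its marginal, and then draw the label from its conditional law under $P$ given $x_V$. We call $P$ a *$k$-index law* if $P=P^V$ for some $V$ with $\dim V\le k$. The model of [CW23] is a two-index law.

### 2.2 Stable statistics and programs

For data sets with the same $\mathbf a$, put
$$d(\mathcal D,\mathcal D')=\frac{\|X-X'\|_{\rm op}+|\mathbf y-\mathbf y'|}{\sqrt n}.$$
A data set is *$R$-bounded* if $\|X\|_{\rm op}\le R\sqrt n$, $|\mathbf y|\le R\sqrt n$ and $\sum_ia_i\ge n/R$. A sequence of statistics is *stable* if, for every $R$, it is uniformly continuous in $d$ on $R$-bounded data sets, with a modulus independent of $n$.

For example, let $W$ have any number of rows, and let $\ell$ be 1-Lipschitz in its first two arguments. Then
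$$\Big|\frac1n\sum_i\ell(Wx_i,y_i;a_i)-\frac1n\sum_i\ell(Wx_i',y_i';a_i)\Big|\le(1+\|W\|_F)\,d(\mathcal D,\mathcal D').$$
Thus $d$ controls the whole loss landscape of a Lipschitz network with a Frobenius-bounded first layer. In particular, its minimum training loss is stable.

Our main examples come from *programs*. A program computes parameter vectors in $\mathbb R^p$, sample vectors in $\mathbb R^n$, and scalars. It uses at most $C$ steps, each applied to earlier outputs.

- **(P1)** Form $X\theta$ or $X^*\psi$.
- **(P2)** Apply a $C$-Lipschitz map $F:(\mathbb R^p)^j\to\mathbb R^p$ with $|F(0)|\le C$. Constant maps are allowed.
- **(P3)** Form the vector with entries $f(\psi_{1i},\dots,\psi_{ji},y_i;a_i)$, where each $f(\cdot\,;a)$ is $C$-Lipschitz and $|f(0;a)|\le C$.
- **(P4)** Take an inner product, multiply a vector by a scalar, or apply to scalars a $C$-Lipschitz function bounded by $C$ at zero.
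- **(P5)** Compute a penalized fit
$$(\hat b,\hat\theta)=\arg\min_{b,\theta}\ \frac1n\sum_i\ell(b+\langle x_i,\theta\rangle;a_i,y_i)+\Omega(\theta).\tag{1}$$

In (1), the loss $\ell(\eta;a,y)\ge0$ is convex in $\eta$, its derivative $\ell'$ in $\eta$ is $C$-Lipschitz in $(\eta,y)$, and $\ell(0;a,y)\le C(1+y^2)$. The penalty is $c$-strongly convex, grows at most quadratically, and has a minimizer of norm at most $C$. The intercept $b$ is optional. If it is present, we require $\ell(\cdot\,;1,y)$ to be $c$-strongly convex.

These conditions cover the unweighted outcome fit and the propensity fit of [CW23]. They also cover the elastic net and, without an intercept, the logistic loss.

### 2.3 The limit model

Suppose that $x\sim N(0,I_p)$. We define two Hilbert spaces.

- $\mathcal U$ is the space of square-integrable scalar functions of $(x,a,y)\sim P$ and an independent i.i.d. sequence $\xi_j\sim N(0,1)$.
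- $\mathcal V$ is the space of square-integrable $\mathbb R^p$-valued functions of an i.i.d. sequence $g_j\sim N(0,I_p/n)$.

Fix orthonormal bases $(f_j)$ of $\mathcal U$ and $(e_j)$ of the mean-zero elements of $\mathcal V$. Define linear maps $\Gamma:\mathcal U\to\mathcal V$ and $H:\mathcal V\to\mathcal U$ by
$$\Gamma f_j=g_j,\qquad He_j=\xi_j,\qquad Hv=\langle x,v\rangle\ \text{ for constant }v.$$
Set
$$\mathsf X=H+\Gamma^*,\qquad\text{so that }\ \|\mathsf X\|_{\rm op}\le1+\sqrt{p/n}.$$
To run a program in the *limit model*, replace $(\mathbb R^p,\mathbb R^n,X)$ by $(\mathcal V,\mathcal U,\mathsf X)$ and apply the maps in (P2) and (P3) pointwise. Step (P5) minimizes $\mathbb E\ell(b+\mathsf X\theta;a,y)+\mathbb E\Omega(\theta)$. All scalars are then deterministic.

This is an explicit recursion. The variables $H(\theta-\mathbb E\theta)$ are jointly Gaussian and independent of $(x,a,y)$, with covariances $\mathbb E\langle\theta-\mathbb E\theta,\theta'-\mathbb E\theta'\rangle$. The vectors $\Gamma\psi$ are jointly Gaussian, with cross-covariances $\mathbb E[\psi\psi']I_p/n$. Uncorrelated Gaussians are independent, which gives two rules.

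- **(R1)** If $\theta$ is a function of $\Gamma\psi_1,\dots,\Gamma\psi_j$, then $\Gamma^*\theta\in\operatorname{span}\{\psi_l\}$.
- **(R2)** If $\psi$ is a function of $(x,a,y)$ and the variables $H(\theta_l-\mathbb E\theta_l)$, $l\le j$, then $H^*\psi-\mathbb E[x\psi]\in\operatorname{span}\{\theta_l-\mathbb E\theta_l\}$.

In each case, the element of the span is determined by the correlations with those Gaussians. By induction over the steps, the output laws do not depend on the bases. They also do not change if $\mathcal U$ is enlarged by variables independent of $(\xi_j)$. Lemma 2 below extends these remarks to (P5).

The split into a Gaussian term and a correction is familiar from state evolution [BM11, Yan20], and a related Hilbert space problem appears in [CW23]. The definition above uses the full law $P$ and refers to no index.

## 3 Theoretical guarantees

### 3.1 Assumptions

Theorem 1 is non-asymptotic and states its own hypotheses. The asymptotic results use the following conditions.

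**Assumption A.**

- (a) $c\le p/n\le C$.
- (b) The covariates have mean zero and density $e^{-U}$, with $I_p\preceq\nabla^2U\preceq CI_p$.
- (c) $\mathbb P(a=1)\ge c$ and $\mathbb Ey^4\le C$.

No smoothness or structure is imposed on the law of $(a,y)$ given $x$. The rows of $X$ are sub-Gaussian, so for some constant $R$ the data are $R$-bounded with probability tending to one. If $P$ satisfies Assumption A, so does every $P^V$.

### 3.2 Reduction to an index law

**Theorem 1.** *Let $x\in\mathbb R^p$ be strongly log-concave, let $o$ be any label with $N\ge2$ values, and let $P$ be their joint law. Fix an integer $k\ge1$ and a subspace $V_0$. There is a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+k$, and a coupling $(x,x',o)$ with $(x,o)\sim P$, $(x',o)\sim P^V$ and $x'_V=x_V$, such that $\delta=x-x'$ satisfies*
$$\mathbb E\,\delta\delta^\top\preceq\frac{2\log N}{k}I_p,\qquad \mathbb E\,e^{|\delta|^2/8}\le\sqrt N.\tag{2}$$
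*For every $n$, the design matrices formed from $n$ independent copies of this coupling satisfy*
$$\frac1n\mathbb E\|X-X'\|_{\rm op}^2\le\frac{2\log N}{k}+\frac{4\log N+12}{\sqrt n}.\tag{3}$$

The perturbation preserves the labels, the covariate law and the independence of the rows. The subspace $V$ nearly maximizes $\mathcal I(x_V;o)$ minus a multiple of $\dim V$. It is used only in the analysis and is never estimated. The leading term of (3) cannot be improved.

**Proposition 1.** *Let $1\le L\le k$ and $p\ge3k$. There is a label with $N=2^L$ values on $x\sim N(0,I_p)$ with the following property. For every $k$-index law with standard Gaussian covariates, every $n$, and every coupling of the two samples that preserves the labels,*
$$\frac1n\mathbb E\|X-X'\|_{\rm op}^2\ge c_0\frac{\log N}{k},$$
*where $c_0>0$ is universal.*

Real outcomes are handled by discretization.

**Corollary 1.** *Let $P$ satisfy Assumption A, and fix $k$ and $V_0$. There is a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+k$, and a coupling of $(x,a,y)\sim P$ with $(x',a,y')\sim P^V$, such that*
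$$\|\mathbb E\delta\delta^\top\|_{\rm op}+\mathbb E(y-y')^2\le\frac{C\log(2k)}k,\qquad(\mathbb E|\delta|^4)^{1/2}\le C\log(2k).$$
*The resulting samples satisfy $\mathbb E\,d(\mathcal D,\mathcal D')^2\le C\log(2k)(k^{-1}+n^{-1/2})$. The same holds if $a$ takes any bounded number of values.*

### 3.3 What stable statistics can detect

**Theorem 2.** *Let $P$ and $Q$ be sequences of laws satisfying Assumption A, with the same marginal for $x$ and the same marginal for $a$. The following are equivalent.*

1. *For every sequence of unit vectors $v$, the bounded-Lipschitz distance between the laws of $(\langle v,x\rangle,a,y)$ under $P$ and $Q$ tends to zero.*
2. *Samples from $P$ and $Q$ can be coupled, with the same $\mathbf a$, so that $d(\mathcal D_P,\mathcal D_Q)\to0$ in probability.*
3. *For every stable statistic, the bounded-Lipschitz distance between its laws under $P$ and $Q$ tends to zero.*

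The first condition concerns one observation and one deterministic direction. The third covers procedures that search over all directions and reuse the data.

### 3.4 Exact asymptotics

**Theorem 3.** *Suppose that Assumption A holds and $x\sim N(0,I_p)$. Let $T(\mathcal D)$ be a scalar computed by a program, and let $T(P)$ be its value in the limit model. Then $T$ is stable, and*
$$T(\mathcal D)-T(P)\to0\quad\text{in probability}.$$

The conclusion holds along every sequence of laws and programs, so it is uniform given the constants. It describes joint distributions. Indeed, a Lipschitz function $\phi(\theta_1,\dots,\theta_j)$ with $\phi(0)=0$ is the scalar $\langle v,\phi(\theta_1,\dots,\theta_j)v\rangle$ for any unit vector $v$. Empirical averages of Lipschitz functions of sample vectors are scalars as well.

### 3.5 The population mean

**Theorem 4.** *Suppose that Assumption A holds.*

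*(a) Let $\hat\mu$ be stable, suppose that $\pi\ge c$, and fix $\epsilon>0$. There is a $k$, depending only on $\epsilon$, the constants and the modulus of $\hat\mu$, with the following property. For any $V_0$, let $V$ and $\mathcal D'$ be as in Corollary 1. For all large $n$, with probability at least $1-\epsilon$,*
$$\hat\mu(\mathcal D)-\mu(P)=\big\{\hat\mu(\mathcal D')-\mu(P^V)\big\}+B_V+r,\qquad|r|\le\epsilon,$$
*where*
$$B_V=\mathbb E\,\frac{\operatorname{Cov}(\pi,m\mid x_V)}{\mathbb E[\pi\mid x_V]},\qquad|B_V|\le\frac1c\,\big\|\pi-\mathbb E[\pi\mid x_{V_0}]\big\|\,\big\|m-\mathbb E[m\mid x_{V_0}]\big\|.$$

*(b) Let $x\sim N(0,I_p)$. Fix any law $Q$ of $(z,a,y^\star)$, not necessarily MAR, with $z\sim N(0,I_k)$, $\mathbb E(y^\star)^4<\infty$ and $Q(a=1\mid z,y^\star)\ge c$. Let $P^0$ be the index law in which $(x_{1:k},a,y)$ is distributed as $(z,a,ay^\star)$. Let $A$ be symmetric, supported on the other coordinates, with $\|A\|_{\rm op}/\|A\|_F\to0$. Then there is an MAR law $P$ such that:*

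- *$\pi\ge c$, and $\pi$ and $m$ depend only on $(x_{1:k},x^\top Ax)$;*
- *$\mu(P)=\mathbb E_Qy^\star$;*
- *$P$ and $P^0$ satisfy the equivalent conditions of Theorem 2.*

If either nuisance function depends only on $x_{V_0}$, then $B_V=0$, and that function is the same under $P$ and $P^V$. Hence double robustness can be verified on index laws alone. For example, fix a generalized linear propensity bounded away from zero. A stable estimator that is consistent along all sequences of outcome laws with boundedly many indices is consistent along all sequences of outcome laws.

Part (b) shows that $B_V$ cannot be removed. A stable estimator that is consistent under $P^0$ converges to $\mu(P^0)$ under $P$, although the true mean can be any value that an unmeasured confounder could produce subject to overlap.

For instance, let $P^0$ be the model of [CW23], with strict overlap and noise $\varepsilon\sim N(0,\sigma^2)$. Under $Q$, multiply the noise density of the unobserved units by $1+\frac12\operatorname{sign}\varepsilon$. The mean moves by $\frac12\mathbb P(a=0)\,\mathbb E|\varepsilon|$, and no stable diagnostic detects the change. Robins and Ritov [RR97] obtained impossibility results for all estimators using very rough nuisance functions. Part (b) concerns stable estimators, and needs only one quadratic form, which may even be known.

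## 4 Explicit characterization of penalized fits

For a convex fit, the limit model reduces to fixed point equations. Let $(b,\theta)$ be the limit-model version of (1), and set
$$\eta=b+\mathsf X\theta,\quad\psi=-\ell'(\eta;a,y),\quad\bar\theta=\mathbb E\theta,\quad h=H(\theta-\bar\theta),\quad g=\Gamma\psi.$$
Thus $h\sim N(0,\|\theta-\bar\theta\|^2)$ is independent of $(x,a,y)$, and $g\sim N(0,\|\psi\|^2I_p/n)$.

**Proposition 2.** *There are constants $\zeta\ge0$ and $0\le\kappa\le p/(cn)$ such that*
$$\eta=b+\langle x,\bar\theta\rangle+h+\kappa\psi,\qquad \mathsf X^*\psi=\mathbb E[x\psi]+g-\zeta(\theta-\bar\theta)\in\partial\Omega(\theta),\tag{4}$$
$$\zeta\|\theta-\bar\theta\|^2=-\mathbb E[h\psi],\qquad\kappa\|\psi\|^2=\mathbb E\langle g,\theta\rangle.$$
*If an intercept is fitted, then $\mathbb E\psi=0$.*

The constants $\zeta$ and $\kappa$ play the role of the degrees-of-freedom adjustments in [CW23]. For several fits on the same data, the cross-covariances of the variables $h$ and $g$ are given in Section 2.3.

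Now take $\ell=a(y-\eta)^2/2$, with an intercept. Let $\mu_{\rm c}$ and $\Sigma_{\rm c}$ be the mean and covariance of $x$ given $a=1$. Let $b_*+\langle x,\theta_*\rangle$ be the best linear predictor of $y$ given $a=1$. Write $\hat\psi_i=a_i(y_i-\hat b-\langle x_i,\hat\theta\rangle)$ and $\bar x=n^{-1}\sum_ix_i$. For a deterministic matrix $M$, define
$$\hat\theta^{\rm d}=\hat\theta+\zeta^{-1}MX^*\hat\psi,\qquad\hat\mu^{\rm d}=\hat b-\langle\mu_{\rm c},\hat\theta^{\rm d}-\hat\theta\rangle+\langle\bar x,\hat\theta^{\rm d}\rangle.$$

**Corollary 2.** *Under the assumptions of Theorem 3, one can take $\zeta=\mathbb P(a=1)/(1+\kappa)$. Suppose that $\|M-I_p\|_F\le C$, and put $\beta=(I_p-M\Sigma_{\rm c})(\theta_*-\bar\theta)$. For every sequence of 1-Lipschitz functions $\phi$,*
$$\hat\mu^{\rm d}-b_*-\langle\mu_{\rm c},\beta\rangle\to0,\qquad\phi(\hat\theta^{\rm d})-\mathbb E\phi(\theta_*-\beta+g/\zeta)\to0$$
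*in probability. The choice $M=\Sigma_{\rm c}^{-1}$ is allowed and gives $\beta=0$.*

With $M=\Sigma_{\rm c}^{-1}$, this is the oracle shifted-confounder estimator of [CW23], with the population value of $\zeta$. If $m$ is linear, then $b_*=\mu$. The estimator is therefore consistent under every MAR mechanism, with heteroscedastic non-Gaussian noise and non-smooth penalties. When $M$ is derived from an incorrect propensity model, the corollary gives the resulting bias.

## 5 Proofs

### 5.1 A transport lemma

We need one coupling that controls all initial blocks of coordinates at once. Given densities $\rho,\nu$ on $\mathbb R^d$, the *Knothe map* $T$ is defined recursively. Its $j$th component $T_j(z_1,\dots,z_j)$ is nondecreasing in $z_j$. It sends the $\rho$-conditional law of coordinate $j$ given $z_{<j}$ to the $\nu$-conditional law given $T_{<j}(z)$.

**Lemma 1.** *Let $\rho$ be strongly log-concave and let $\nu\le K\rho$. Put $\delta=T(z)-z$, where $z\sim\rho$. Write $\rho_l,\nu_l$ for the marginals of the first $l$ coordinates. Then*
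$$\sum_{j\le l}\mathbb E\delta_j^2\le2\,\mathrm{KL}(\nu_l\|\rho_l)\quad(1\le l\le d),\qquad\mathbb Ee^{|\delta|^2/8}\le\sqrt K.$$

*Proof.* Differentiate the identities between conditional distribution functions that define $T$, and multiply over $j$. This gives $\nu(T(z))\prod_j\partial_jT_j(z)=\rho(z)$ almost everywhere.

For $t\in(0,1)$, let $S(z)=z+t\delta$. The arithmetic–geometric mean inequality and strong log-concavity give, respectively,
$$\prod_j\partial_jS_j(z)\ge\Big(\frac{\rho(z)}{\nu(T(z))}\Big)^t,\qquad\rho(S(z))\ge\rho(z)^{1-t}\rho(T(z))^te^{t(1-t)|\delta|^2/2}.$$
For an increasing function $s$ on $\mathbb R$ and $G\ge0$, we have $\int G(s(u))s'(u)\,du\le\int G$. Applying this to each coordinate, starting with the last, yields $\int\rho(S(z))\prod_j\partial_jS_j(z)\,dz\le1$. Therefore
$$\mathbb E\exp\Big\{\frac{t(1-t)}2|\delta|^2-t\log\frac\nu\rho(T(z))\Big\}\le1.$$
Taking $t=1/2$ proves the exponential bound. Applying Jensen's inequality, dividing by $t$ and letting $t\to0$ proves the first bound for $l=d$.

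For $l<d$, the first $l$ components of $T$ form the Knothe map from $\rho_l$ to $\nu_l$. Marginals of log-concave functions are log-concave [Pré73], so $\rho_l$ is strongly log-concave. The same argument applies. ∎

### 5.2 Proof of Theorem 1

**Choice of subspace.** Put $\lambda=\log N/k$ and $\lambda'=\log N/(k+\frac12)$. For $V\supseteq V_0$, define
$$\Phi(V)=\mathcal I(x_V;o)-\lambda'\dim V.$$
Choose $V$ with $\Phi(V)\ge\Phi(V_0)$ and $\Phi(V)\ge\sup\Phi-(\lambda-\lambda')$. The mutual information lies in $[0,\log N]$, so the first condition gives $\dim V\le\dim V_0+k$. By the second condition and the chain rule, every nonzero $W\perp V$ satisfies
$$\mathcal I(x_W;o\mid x_V)=\Phi(V\oplus W)-\Phi(V)+\lambda'\dim W\le\lambda\dim W.\tag{5}$$
If $V=\mathbb R^p$, take $x'=x$. Assume otherwise from now on.

**A coupling for each quadratic cost.** Let $\mathcal C$ be the set of couplings $(x,x',o)$ with the required marginals, with $x'_V=x_V$, and with $\mathbb Ee^{|\delta|^2/8}\le\sqrt N$. Fix a positive semidefinite $A$ on $V^\perp$ with trace one. Let $\alpha_1\ge\dots\ge\alpha_d$ be its eigenvalues, and set $\alpha_{d+1}=0$. Use its eigenvectors as coordinates, and let $W_l$ be the span of the first $l$ of them.

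Draw $(x_V,o)$. Let $\rho$ be the law of $x_{V^\perp}$ given $x_V$, and let $\nu$ be its law given $(x_V,o)$. Then $\rho$ is strongly log-concave, and Bayes' rule gives $\nu\le\rho/P(o\mid x_V)$. Draw $x'_{V^\perp}\sim\rho$, and let $x_{V^\perp}$ be its image under the Knothe map. This map is jointly measurable, because it is built from conditional distribution functions.

The marginals are $P$ and $P^V$. By Lemma 1,
$$\mathbb Ee^{|\delta|^2/8}\le\mathbb E\sum_{o}P(o\mid x_V)^{1/2}\le\sqrt N,$$
so the coupling lies in $\mathcal C$. Lemma 1 and (5) also give
$$\sum_{j\le l}\mathbb E\delta_j^2\le2\,\mathcal I(x_{W_l};o\mid x_V)\le2\lambda l\qquad\text{for all }l.$$
Summation by parts now yields
$$\mathbb E\,\delta^\top A\delta=\sum_l(\alpha_l-\alpha_{l+1})\sum_{j\le l}\mathbb E\delta_j^2\le2\lambda\sum_ll(\alpha_l-\alpha_{l+1})=2\lambda.\tag{6}$$

**One coupling for all costs.** The set $\mathcal C$ is convex and weakly compact. The matrix $\mathbb E\delta\delta^\top$ is an affine function of the coupling, and the exponential bound makes it continuous. Its range is thus a compact convex set of matrices. By the finite-dimensional minimax theorem and (6),
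$$\min_{\mathcal C}\|\mathbb E\delta\delta^\top\|_{\rm op}=\max_{A\succeq0,\ \operatorname{tr}A=1}\ \min_{\mathcal C}\ \mathbb E\,\delta^\top A\delta\le2\lambda.$$
This proves (2).

**The sample bound.** Write $\Delta=X-X'$. Bounding the fluctuation of $\Delta^\top\Delta/n$ in Frobenius norm gives
$$\frac1n\mathbb E\|\Delta\|_{\rm op}^2\le\|\mathbb E\delta\delta^\top\|_{\rm op}+\big(\mathbb E|\delta|^4/n\big)^{1/2}.\tag{7}$$
By (2), $\mathbb P(|\delta|^2>4\log N+8u)\le e^{-u}$ for $u\ge0$. Hence $(\mathbb E|\delta|^4)^{1/2}\le4\log N+8\sqrt2$, and (3) follows. ∎

### 5.3 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take $L$ disjoint blocks of $r=\lceil2k/L\rceil$ coordinates, with projections $\Pi_1,\dots,\Pi_L$. Let $\sigma_l$ be the sign of $|\Pi_lx|^2$ minus its median, and let the label be $(\sigma_1,\dots,\sigma_L)$. By symmetry and the central limit theorem,
$$\mathbb E[\sigma_lxx^\top]=\gamma_r\Pi_l,\qquad\gamma_r=r^{-1}\mathbb E|\chi_r^2-\operatorname{med}\chi_r^2|\ge c/\sqrt r.$$

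Let $V$ be the index space of the competing law. The blocks contain at least $2k$ coordinate vectors, and the squared norms of their projections onto $V$ sum to at most $k$. So one of them, say $e$ in block $l$, has $|e_{V^\perp}|^2\ge1/2$. The unit vector $w=e_{V^\perp}/|e_{V^\perp}|$ then satisfies $|\Pi_lw|^2\ge\langle e,w\rangle^2\ge1/2$.

Under the index law, $\langle w,x'\rangle$ is independent of the label, and $\mathbb E\sigma_l=0$. By the Cauchy–Schwarz inequality,
$$\frac{\gamma_r}2\le\mathbb E\,\frac1n\sum_i\sigma_{li}\big(\langle w,x_i\rangle^2-\langle w,x_i'\rangle^2\big)\le2\Big(\frac1n\mathbb E\|X-X'\|_{\rm op}^2\Big)^{1/2}.$$
The result follows because $r\le3k/L$. ∎

*Proof of Corollary 1.* Divide $[-\sqrt k,\sqrt k]$ into $2k$ equal cells, and let its complement be one more cell. Apply Theorem 1 to the label $o=(a,\text{cell of }y)$.

Draw $y$ from its conditional law given $(x,o)$. Independently, draw $y'$ from the conditional law of $y$ given $(x_V,o)$. Then $(x,a,y)\sim P$ and $(x',a,y')\sim P^V$. The two outcomes have the same law and lie in the same cell, so
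$$\mathbb E(y-y')^2\le k^{-1}+4\,\mathbb E[y^2;|y|>\sqrt k]\le C/k.$$
The remaining claims follow from (2) and (7). ∎

### 5.4 Proof of Theorem 2

Statement 2 implies statement 3 by the definition of stability. Statement 3 implies statement 1 because $n^{-1}\sum_i\phi(\langle v,x_i\rangle,a_i,y_i)$ is bounded and stable when $\phi$ is bounded and Lipschitz.

Assume statement 1, and fix $k$. Form the equal mixture of $P$ and $Q$, and append to $a$ a bit that names the component. This bit is independent of $x$. Apply Corollary 1 with $V_0=\{0\}$ and condition on the bit, which at most doubles each moment bound. We obtain one subspace $V$ and couplings of $P$ with $P^V$ and of $Q$ with $Q^V$. By (7), both have $\limsup\mathbb Ed^2\le C\log(2k)/k$.

It remains to couple $P^V$ with $Q^V$. Let $z$ be $x_V$ written in an orthonormal basis. Every subsequence has a further subsequence along which $\dim V$ is constant and both laws of $(z,a,y)$ converge. By statement 1, the limits have the same characteristic function.

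Fourth moments are bounded. For each value of $a$ with positive limiting probability, the two conditional laws of $(z,y)$ therefore approach each other in $W_2$. Values of $a$ with vanishing probability contribute $o(1)$ to second moments. So we can couple $(z,a,y)$ with $(\tilde z,a,\tilde y)$ in such a way that $\mathbb E|z-\tilde z|^2+\mathbb E(y-\tilde y)^2\to0$.

Let $\rho_z$ be the law of $x_{V^\perp}$ given $z$. For strongly log-concave $\rho$, the transport and log-Sobolev inequalities give $W_2^2(\nu,\rho)\le\int|\nabla\log(\nu/\rho)|^2d\nu$ [OV00]. Since $\nabla^2U\preceq CI_p$, it follows that $W_2(\rho_z,\rho_{\tilde z})\le C|z-\tilde z|$.

Couple the remaining coordinates accordingly. The two designs then differ by $o_P(\sqrt n)$, even in Frobenius norm. Glue the three couplings together, and let $k\to\infty$ sufficiently slowly. ∎

### 5.5 Proof of Theorem 3

**Lemma 2.** *Fix $R$. The outputs of a program without (P5) are bounded and Lipschitz in $d$ on $R$-bounded data sets. The same holds in the limit model, as a function of the operator and of $y\in\mathcal U$, when both have norm at most $R$. In both settings, a fit (P5) is approximated to any prescribed accuracy by a program without (P5). All constants are independent of $n$.*

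*Proof.* Each of (P1)–(P4) is bounded and Lipschitz on bounded sets in the Hilbert norms. This proves the first two claims.

For (P5), move the term $c|\theta|^2/2$ from the penalty to the loss. The smooth part of the objective is then strongly convex and has a Lipschitz gradient. With an intercept, strong convexity follows from
$$\|\mathbf a\odot(b\mathbf 1+X\theta)\|_n\ge|b|/\sqrt R-R|\theta|,$$
and from the same bound in $\mathcal U$, with $R\ge1/\mathbb P(a=1)$. Proximal gradient descent therefore converges geometrically in both settings, at a rate depending only on the constants.

The proximal map is 1-Lipschitz and acts pointwise on $\mathcal V$. Its value at zero is bounded, because $\Omega$ has a bounded minimizer. Each iteration is thus a combination of (P1)–(P4). ∎

The lemma proves stability, and lets us assume that the program has no step (P5).

**Reduction to an index law.** Take the coupling from Corollary 1 with $V_0=\{0\}$. Enlarge $\mathcal U$ to carry it, and define $\mathsf X'$ using $x'$ in place of $x$. Then $(\mathsf X-\mathsf X')\theta=\langle\delta,\mathbb E\theta\rangle$, so
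$$\|\mathsf X-\mathsf X'\|_{\rm op}^2\le\|\mathbb E\delta\delta^\top\|_{\rm op}.$$
By Lemma 2, $|T(P)-T(P^V)|\le C\sqrt{\log(2k)/k}$. Also $|T(\mathcal D)-T(\mathcal D')|\le C\,d(\mathcal D,\mathcal D')$ with probability tending to one. Letting $k\to\infty$ after $n\to\infty$, it suffices to treat $P=P^V$ with $\dim V$ bounded.

**The index case.** We use Gaussian conditioning [BM11, Bol14], and may pass to subsequences throughout. Write $\approx$ for a difference whose norm tends to zero in probability.

We maintain bounded-length orthonormal lists $v_1,\dots,v_L\in\mathcal V$ and $u_1,\dots,u_J\in\mathcal U$. The first list begins with a basis of $V$. Call $\theta\in\mathcal V$ *regular* if it is a Lipschitz function of $(\Gamma u_j)_{j\le J}$. Call $\psi\in\mathcal U$ *regular* if, for each value of $a$, it is a Lipschitz function of $y$ and $(Hv_l)_{l\le L}$. In both cases the Lipschitz constants and the values at zero must be $O(1)$.

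On the probability space of the data, we maintain independent vectors $\hat g_j\sim N(0,I_p/n)$ and vectors $\hat\xi_l\in\mathbb R^n$. The rows $((\hat\xi_{li})_l,a_i,y_i)$ are i.i.d. copies of $((Hv_l)_l,a,y)$. For regular $w$, let $[w]$ be its representing function evaluated at these variables, row by row if $w\in\mathcal U$. The Gaussian Poincaré inequality in $\mathbb R^p$ and Chebyshev's inequality in $\mathbb R^n$ give
$$\langle[w],[w']\rangle\approx\langle w,w'\rangle\qquad\text{for regular }w,w'.\tag{8}$$

The induction hypothesis has three parts.

1. The elements $v_l$, $u_j$, $\mathsf Xv_l$ and $\mathsf X^*u_j$ are regular.
2. There are orthonormal vectors $\hat v_l\approx[v_l]$ and $\hat u_j\approx[u_j]$ with $X\hat v_l\approx[\mathsf Xv_l]$ and $X^*\hat u_j\approx[\mathsf X^*u_j]$.
3. The labels, all hatted vectors, and the products $X\hat v_l$ and $X^*\hat u_j$ are measurable for a $\sigma$-field $\mathcal F$. Given $\mathcal F$, the block of $X$ orthogonal to all $\hat u_j$ and $\hat v_l$ is standard Gaussian.

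Initially $J=0$, $\hat v_l=v_l$ and $\hat\xi_l=Xv_l$. Part 3 holds because the labels depend on $x$ only through $x_V$. For the same reason, if $v$ is orthogonal to all the $v_l$, then $Hv$ is independent of $((Hv_l)_l,a,y)$.

*Adding a parameter direction.* Let $v$ be regular, of norm one, and orthogonal to the $v_l$. By (R1), $\Gamma^*v\in\operatorname{span}\{u_j\}$, while $Hv$ is orthogonal to this span. Hence
$$\mathsf Xv=Hv+\sum_j\langle\mathsf X^*u_j,v\rangle u_j.$$
Obtain $\hat v$ by orthonormalizing $[v]$ against the $\hat v_l$, making any measurable choice if the residual vanishes. By (8), $\hat v\approx[v]$. By part 3,
$$X\hat v=\Pi_{\hat u}^\perp\hat\xi+\sum_j\langle X^*\hat u_j,\hat v\rangle\hat u_j,$$
where $\Pi^\perp_{\hat u}$ projects off the $\hat u_j$, and $\hat\xi\sim N(0,I_n)$ is independent of $\mathcal F$. Its components along the $\hat u_j$ are supplied by auxiliary randomness.

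We have $\Pi_{\hat u}^\perp\hat\xi\approx\hat\xi$. By (8) and part 2, the coefficients in the last two displays agree up to $o_P(1)$. Append $v$, $\hat v$ and $\hat\xi$ to the lists, and add $\hat\xi$ to $\mathcal F$. All three parts are preserved.

*Adding a sample direction.* Let $u$ be regular, of norm one, and orthogonal to the $u_j$. The independence noted above gives $H^*u\in\operatorname{span}\{v_l\}$, and $\Gamma u$ is independent of the $\Gamma u_j$. Defining $\hat u$ by orthonormalization, we get
$$\mathsf X^*u=\Gamma u+\sum_l\langle u,\mathsf Xv_l\rangle v_l,\qquad X^*\hat u=\Pi_{\hat v}^\perp\hat g+\sum_l\langle\hat u,X\hat v_l\rangle_n\hat v_l,$$
with $\hat g\sim N(0,I_p/n)$ independent of $\mathcal F$. We conclude in the same way.

*Running the program.* We claim that for each output vector there is a regular $w$ such that the limit-model output is $w+o(1)$ and the empirical output is $\approx[w]$. Steps (P2) and (P3) preserve this property. By (8), so does (P4), and the scalars agree up to $o_P(1)$.

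For (P1), let $r$ be the component of $w$ orthogonal to the current list. Along a subsequence, either $\|r\|\to0$ or $\|r\|$ is bounded below. In the first case $[r]\approx0$, and $r$ can be discarded because both operators are bounded. In the second case $r/\|r\|$ is regular, and we add it to the list. In either case, part 2 and linearity give the claim. ∎

### 5.6 Proof of Theorem 4

*Part (a).* We have
$$\mathbb E[y\mid x_V,a=1]=\frac{\mathbb E[\pi m\mid x_V]}{\mathbb E[\pi\mid x_V]}.$$
Subtracting $\mathbb E[m\mid x_V]$ and averaging gives $\mu(P^V)-\mu(P)=B_V$. The bound on $B_V$ follows from the Cauchy–Schwarz inequality and $V\supseteq V_0$. The remainder is $r=\hat\mu(\mathcal D)-\hat\mu(\mathcal D')$, which is controlled by Corollary 1 and stability.

*Part (b).* Put $z=x_{1:k}$. Let $q$ be the standardized version of $x^\top Ax$, with distribution function $F_q$. Then $u=F_q(q)$ is uniform and independent of $z$. Let $y^\star$ be the $u$-quantile of the outcome under $Q$ given $z$, and set $\pi(x)=Q(a=1\mid z,y^\star)$. The outcome is a function of $x$, so MAR holds. Moreover $(z,a,y^\star)\sim Q$, which gives $\mu(P)=\mathbb E_Qy^\star$.

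Let $w$ be any sequence of unit vectors supported on the last $p-k$ coordinates. Deleting the component of $x$ along $w$ changes $q$ by $O(\|A\|_{\rm op}/\|A\|_F)$ in $L^2$. Lyapunov's theorem shows that $F_q$ converges uniformly to the normal distribution function. Hence $(z,u)$ and $\langle w,x\rangle$ are asymptotically independent.

The law of $(z,u,a,y)$ does not depend on $n$. For bounded $\phi$, the function $\mathbb E[\phi(z,a,y)\mid z,u]$ is therefore fixed, and can be approximated in $L^1$ by bounded continuous functions. It follows that $(z,a,y)$ and $\langle w,x\rangle$ are asymptotically independent. This is statement 1 of Theorem 2 for $P$ and $P^0$. ∎

## 6 Discussion

For procedures that are continuous in operator norm, restricting attention to index models loses no generality in the inconsistency regime. The restriction matters through the target: the index law that reproduces a procedure's behavior may have a different mean, and $B_V$ is the difference. Three limitations remain.

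- The results identify limits but not fluctuations. They do not give $\sqrt n$-rates or confidence intervals for $\mu$.
- Stability generally excludes entrywise nonlinear transformations of the design, as used by trees and additive models. Theorem 4(b) does not constrain such methods, or one that adjusts directly for $x^\top Ax$.
- The reduction holds for all strongly log-concave covariates, but Theorem 3 needs Gaussian ones. Extending it requires an analysis of index laws with non-Gaussian covariates.

## Appendix A: Proof of Proposition 2

We first solve the equations in law, using a convex problem on a Hilbert space as in [CW23]. We then realize the solution in the limit model by a contraction, in the spirit of [Bol14].

**Step 1: a solution in law.** Let $g_0\sim N(0,I_p/n)$, and let $Z\sim N(0,1)$ be independent of $(x,a,y)$. Over $b,\tau\in\mathbb R$, $\theta\in L^2(g_0;\mathbb R^p)$ and $e\in L^2(x,a,y,Z)$, minimize
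$$\mathbb E\ell(b+\langle x,\mathbb E\theta\rangle+\tau Z+e;a,y)+\mathbb E\Omega(\theta)$$
subject to
$$\|\theta-\mathbb E\theta\|\le\tau,\qquad\|e\|\le\mathbb E\langle g_0,\theta\rangle.$$
Without an intercept, fix $b=0$.

We can always lower $\tau$ to $\tau_0=\|\theta-\mathbb E\theta\|$. To do so, split $\tau Z$ into $\tau_0Z_1$ and an independent Gaussian, and replace $e$ by its conditional expectation given $(x,a,y,Z_1)$. By Jensen's inequality, neither $\|e\|$ nor the objective increases. Strong convexity then gives a bounded minimizing sequence. By weak lower semicontinuity there is a minimizer, and we take it with $\tau=\tau_0$.

The problem is convex and strictly feasible, so there are multipliers $t,s\ge0$ for the two constraints. Write $\psi=-\ell'$ at the minimizer, $\bar\theta=\mathbb E\theta$ and $r=\mathbb E[x\psi]$. The optimality conditions are
$$\psi\in s\,\partial\|e\|,\qquad t=-\mathbb E[Z\psi],\qquad r+sg_0-tw\in\partial\Omega(\theta),$$
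where $w$ is a subgradient of $\theta\mapsto\|\theta-\mathbb E\theta\|$. With an intercept, also $\mathbb E\psi=0$.

If $s=0$, then $\psi=0$ and $t=0$, so $\theta$ is the constant minimizer of $\Omega$ and $\tau=e=0$. This constant also solves the limit problem. The proposition holds with $\kappa=0$ and any $\zeta\ge0$.

Suppose that $s>0$. If $\theta$ were constant, then $\tau=e=0$ and hence $t=0$. The bounded set $\partial\Omega(\theta)$ would then contain $r+sg_0$ almost surely, which is impossible. So $\tau>0$. With $\zeta=t/\tau$, we have
$$\theta=F(sg_0),\qquad F(g)=(\zeta I+\partial\Omega)^{-1}(\zeta\bar\theta+r+g).$$

The map $F$ is non-constant, and its Jacobian is symmetric with $0\preceq\nabla F\preceq(\zeta+c)^{-1}I$. Thus $\kappa=n^{-1}\mathbb E\operatorname{tr}\nabla F(sg_0)$ lies in $(0,p/(cn)]$. Complementary slackness and Gaussian integration by parts give $\|e\|=s\kappa>0$. Consequently $\|\psi\|=s$ and $e=\kappa\psi$. This means that
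$$\psi=f(\tau Z),\qquad f(h)=-\ell'\big(\operatorname{prox}_{\kappa\ell}(b+\langle x,\bar\theta\rangle+h)\big),$$
where the dependence on $(x,a,y)$ is suppressed. We have $0\le-f'\le1/\kappa$ and $\mathbb E[-f'(\tau Z)]=\zeta$.

**Step 2: realization in the limit model.** Let
$$\mathcal S=\{\theta\in\mathcal V:\mathbb E\theta=\bar\theta,\ \|\theta-\bar\theta\|=\tau\}.$$
For $\theta\in\mathcal S$, put $\psi_\theta=f(H(\theta-\bar\theta))$ and $\Psi(\theta)=F(\Gamma\psi_\theta)$. By Step 1, $\|\psi_\theta\|=s$ and $\Psi(\theta)\in\mathcal S$.

Suppose that $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$. The Hermite expansion and the inequality $1-\varrho^j\le j(1-\varrho)$ give
$$\mathbb E|\phi(G)-\phi(G')|^2\le2(1-\varrho)\,\mathbb E\|\nabla\phi(G)\|_F^2$$
for Lipschitz $\phi$. Applying this to $f$ and then to $F$ yields
$$\|\Psi(\theta)-\Psi(\theta')\|^2\le\frac{\mathbb E\|\nabla F\|_F^2}{n}\,\mathbb E[(f')^2]\,\|\theta-\theta'\|^2\le\frac{\kappa}{\zeta+c}\cdot\frac\zeta\kappa\,\|\theta-\theta'\|^2.$$
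So $\Psi$ is a contraction of the nonempty closed set $\mathcal S$, and it has a fixed point $\theta$.

Put $\psi=\psi_\theta$. Rules (R1) and (R2), with Gaussian integration by parts, give
$$\Gamma^*\theta=\kappa\psi,\qquad H^*\psi=r-\zeta(\theta-\bar\theta).$$
These identities yield (4) and the two scalar equations. They also show that $\psi=-\ell'(b+\mathsf X\theta)$ and $\mathsf X^*\psi\in\partial\Omega(\theta)$. Together with $\mathbb E\psi=0$ when there is an intercept, these are the optimality conditions of the limit problem. Its minimizer is unique, which completes the proof. ∎

## Appendix B: Proof of Corollary 2

For the squared loss, (4) gives
$$\psi=\frac{a\,(y-b-\langle x,\bar\theta\rangle-h)}{1+\kappa}.$$
Hence we may take $\zeta=\mathbb P(a=1)/(1+\kappa)$, which is bounded below. The condition $\mathbb E\psi=0$ gives
$$b+\langle\mu_{\rm c},\bar\theta\rangle=b_*+\langle\mu_{\rm c},\theta_*\rangle,\qquad\mathbb E[x\psi]=\zeta\,\Sigma_{\rm c}(\theta_*-\bar\theta).$$

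Bessel's inequality for the Hermite polynomials of degree one and two shows that $|\mu_{\rm c}|\le C$ and $\|\Sigma_{\rm c}-I_p\|_F\le C$. So $\hat\theta^{\rm d}$ and $\hat\mu^{\rm d}$ are computed by a program. By (4), the limit-model version of $\hat\theta^{\rm d}$ is
$$\theta^{\rm d}=\theta_*-\beta+g/\zeta+(M-I_p)\{g/\zeta-(\theta-\bar\theta)\}.$$

The expression in braces is a centered $C$-Lipschitz function of $g$, and $\|\psi\|\le C$ by Lemma 2. By the Gaussian Poincaré inequality, its covariance is at most $CI_p/n$. The last term therefore has $L^2$ norm $O(n^{-1/2})$.

The limit-model version of $\bar x$ is $\mathsf X^*1=\Gamma1$. It is centered, and $\mathbb E\langle\Gamma1,g\rangle=(p/n)\mathbb E\psi=0$. So the limit-model value of $\hat\mu^{\rm d}$ is
$$b-\langle\mu_{\rm c},\theta_*-\beta-\bar\theta\rangle+o(1)=b_*+\langle\mu_{\rm c},\beta\rangle+o(1).$$
Theorem 3 now gives both limits.

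Finally, given $a=1$, each unit projection of $x$ has a density bounded by $1/\mathbb P(a=1)$. Hence $\Sigma_{\rm c}\succeq cI_p$, and $\|\Sigma_{\rm c}^{-1}-I_p\|_F\le C$. ∎
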